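# Correlation Stability of Cascades and Network Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the correlations between the edges of a network must be before they change the spread of influence. Each of the $m$ edges has a latent score, and is live when this score falls below a level. For Gaussian scores on any directed graph, we show that changing every covariance by at most $\eta$ affects the law of the cascade size no more than moving the level by $O(\sqrt\eta\log m)$. This order is optimal. Thus the independent cascade model withstands every pattern of correlations of size $o(1/\log^2m)$, although correlations of order $1/\log m$ can destroy it. We also show that sums of polylogarithmically many independent bounded factors, each arbitrarily dependent across the edges, behave like Gaussian scores. Both results hold for the optimal value of every totally unimodular linear program with positive costs. The comparison fails for general linear programs.

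## 1 Introduction

A cascade on a directed graph $G=(V,E)$, with $n$ nodes and $m$ edges, starts from a seed set $\mathcal S$ and spreads along a random set of live edges. Influence maximization seeks $k$ seeds that reach the most nodes in expectation. In the *Independent Cascade* (IC) model of Kempe et al. (2003), each edge $e$ is live independently with probability $p_e$.

Chen et al. (2020) objected that latent variables may correlate distant parts of a network. They allowed an adversary to choose any joint law with marginals $p_e$, and showed that a seed set optimized for IC may then earn only an $O(1/n)$ fraction of the robust optimum. Their adversary drives all edges with one uniform variable. If every $p_e\le1/2$, it stops each cascade after one step. This leaves a basic question between the two models: *how strong must latent correlations be to matter?*

We give each edge a real score and call $e$ *live at level $u$* if its score is at most $u$. Gaussian scores $X_e$ with variance one and mean $-\Phi^{-1}(p_e)$ give the marginals $p_e$ at level $0$. This is the Gaussian copula model, and identity covariance is IC. Moving the level by $\varepsilon$ changes each live probability by less than $\varepsilon$.

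There are about $m^2$ correlations, and a cascade depends on exponentially many long paths. One might therefore expect that the correlations must be polynomially small to be harmless. We prove that inverse polylogarithmic size suffices.

**Contributions**:

(1) In Section 3 we prove a Gaussian comparison inequality for shortest paths, flows, cuts, assignments, matroid intersection and all totally unimodular programs. Changing the covariances of the log-costs by $\eta$ changes the law of the optimal value by a factor $e^{O(\sqrt\eta\log m)}$.

(2) We remove the Gaussian assumption for scores built from many independent bounded factors. About $\log^5m$ factors suffice, and then only the means and covariances matter.

(3) In Section 4.1 we obtain the same conclusions for the size of a cascade. A single efficiently computed seed set then serves all nearby correlation structures.

(4) In Section 4.2 we show that $\sqrt\eta\log m$ is the right order for cascades. We also show that correlations of order $1/\log n$ can already have a price of $n^{-1+a}$ for any fixed $a>0$, and that general linear programs have no such stability.

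## 2 Related Work and Preliminaries

Optimization against all couplings of given marginals has a long history (Meilijson and Nádas, 1979), and the price of correlations is due to Agrawal et al. (2012). Some restriction on the joint law is needed for pairwise statistics to be informative. Benjamini et al. (2012) show that $k$-wise independence, for any fixed $k$, does not determine whether a lattice percolates.

Entrywise covariance bounds are the subject of Gaussian comparison theory. Chatterjee (2005) treats expected maxima, and Peccati and Turchi (2023) treat min–max statistics. Chernozhukov et al. (2022, 2026) give comparison and central limit theorems for rectangles. These bounds involve the logarithm of the number of alternatives. Applied to the total scores of paths with $\ell$ edges, Chatterjee's bound gives an error of order $\sqrt{\eta\,\ell\log n}$ per edge, which is useful only when $\eta\ll1/(\ell\log n)$. Our bounds do not depend on the size or the number of solutions.

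In percolation, the closest result is the decoupling inequality of Muirhead (2023). It separates two increasing events after a small change of level, with an error governed by their largest cross-covariance. Here all covariances may change at once. Paying for an interpolation by a change of level is an idea from that literature; see Duminil-Copin et al. (2023).

Our main tool is the localization of electrical flows, discovered by Schild et al. (2018) and made sharp by Gurel-Gurevich et al. (2026). We carry it from graphs to totally unimodular matrices and use it to bound the Hessian of a regularized linear program. The proof for latent factors uses the martingale embedding idea of Eldan et al. (2020).

### 2.1 Preliminaries

Throughout, $m\ge2$, $\eta>0$, $0<\delta\le1/2$, and $C$ is an absolute constant that may change between uses. For a matrix $A$, let $|A|$ be its entrywise absolute value, $\|A\|_{\max}=\max|A_{ef}|$ and $\|A\|_1=\sum|A_{ef}|$. We write $U\approx_{\varepsilon,\delta}U'$ if, for every real $t$,
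$$\mathbb P(U>t+\varepsilon)\le\mathbb P(U'>t)+\delta\quad\text{and}\quad\mathbb P(U'>t+\varepsilon)\le\mathbb P(U>t)+\delta .$$

A subspace is *regular* if it is the kernel of a totally unimodular (TU) matrix. Regularity is preserved by orthogonal complements, by dropping coordinates, and by requiring coordinates to vanish.

We call a polytope *TU-faced* if the direction space of each face is regular. Every polytope $\{y:Ay\le b\}$ with $A$ totally unimodular is TU-faced, as are its coordinate projections. So are matroid intersection polytopes, whose faces are cut out by two chains of rank constraints and by nonnegativity constraints (Edmonds, 1970).

## 3 Correlation Stability of Network Programs

Let $K\subset\mathbb R^m_+$ be a nonempty TU-faced polytope. We study
$$F(x)=\log\min_{y\in K}\sum_e e^{x_e}y_e\qquad\text{or}\qquad F(x)=\log\max_{y\in K}\sum_e e^{x_e}y_e ,$$
assuming $0\notin K$ in the first case and $K\ne\{0\}$ in the second. An additive error in $F$ is a relative error in the optimal value.

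**Theorem 1 (Gaussian comparison).** *Let $X,Y$ be Gaussian vectors with the same mean and $\|\operatorname{Cov}X-\operatorname{Cov}Y\|_{\max}\le\eta\le1$. Then*
$$F(X)\approx_{\varepsilon,\delta}F(Y),\qquad\varepsilon=C\sqrt\eta\,\big(\log m+\sqrt{\log(1/\delta)}\big).$$
*If the variances agree, the same holds for $F(g_1(x_1),\dots,g_m(x_m))$, for any $1$-Lipschitz functions $g_e$.*

The covariances may be singular and may have any signs. The second assertion allows other cost marginals under a Gaussian copula. The next result allows other copulas.

**Theorem 2 (Latent factors).** *Let $X=\mu+N^{-1/2}\sum_{i=1}^N\xi_i$, where the $\xi_i$ are independent centered random vectors in $[-b,b]^m$. Let $Y$ be Gaussian with the same mean and covariance. Put $L=\log(mN/\delta)$ and $\eta=b^2\sqrt{L/N}$. If $N\ge L$ and $\eta\le1$, then*
$$F(X)\approx_{\varepsilon,\delta}F(Y),\qquad\varepsilon=Cb\,(L^5/N)^{1/4}.$$

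Nothing is assumed about the dependence among the coordinates of one factor. Both theorems hold for every mean. By conditioning, they remain true if the same independent random vector, of any law, is added to $X$ and $Y$.

The proofs, given in the supplementary material, rest on two lemmas.

**Lemma 1 (Localization).** *Let $W\subset\mathbb R^m$ be regular, let $D$ be a nonnegative diagonal matrix, and let $\Pi$ be the orthogonal projection onto $DW$. Then $a^\top|\Pi|a\le53\log m$ for every unit vector $a\ge0$.*

We replace the linear objective by an $\ell_\beta$ objective with $\beta$ close to $1$. The optimizer then responds to a change of costs by a weighted projection onto its current face, and Lemma 1 controls that projection. This gives the following surrogate.

**Lemma 2 (Smooth surrogate).** *For $0<\alpha\le1/2$ there is a smooth function $F_\alpha$, with bounded derivatives of every positive order, such that everywhere*
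$$|F_\alpha-F|\le3\alpha\log m,\qquad\|\nabla F_\alpha\|_1\le1,\qquad\|\nabla^2F_\alpha\|_1\le\frac{C\log m}{\alpha}.$$

The last bound sums over all $m^2$ pairs of coordinates. It is the reason that many small correlations cannot accumulate.

## 4 Cascades: Maximization and Price of Correlations

### 4.1 Influence Maximization under Uncertain Correlations

Let $R_u(x,\mathcal S)$ be the number of nodes reached from $\mathcal S\neq\emptyset$ along edges with $x_e\le u$. Let $f^X_u(\mathcal S)=\mathbb E R_u(X,\mathcal S)$. Edges that are surely live are obtained by letting their means tend to $-\infty$.

**Theorem 3.** *Let $X,Y,\varepsilon$ be as in Theorem 1 or Theorem 2, without the restriction $\eta\le1$. For every directed graph and all $\mathcal S,u,r$,*
$$\mathbb P\big(R_{u-\varepsilon}(Y,\mathcal S)\ge r\big)-\delta\ \le\ \mathbb P\big(R_u(X,\mathcal S)\ge r\big)\ \le\ \mathbb P\big(R_{u+\varepsilon}(Y,\mathcal S)\ge r\big)+\delta .$$

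The same proof applies to the number of edge-disjoint live paths between two nodes, and to the largest live matching in a bipartite graph.

Since $1\le|\mathcal S|\le R_u\le|\mathcal S|+m$, taking $\delta=m^{-2}$ and summing over $r$ gives a multiplicative bound.

**Corollary 1.** *Let $X,Y$ be Gaussian scores with the same mean and with covariances within $\eta$. For $\varepsilon=C\sqrt\eta\log m$ and all $\mathcal S,u$,*
$$(1+1/m)^{-1}f^Y_{u-\varepsilon}(\mathcal S)\le f^X_u(\mathcal S)\le(1+1/m)\,f^Y_{u+\varepsilon}(\mathcal S).\tag{1}$$

By Bernstein's inequality, the sample correlation matrix of $d\ge C\log m$ Gaussian draws has entrywise error at most $C\sqrt{\log m/d}$ with probability at least $1-1/m$. Its rank is at most $d$. Hence few observations of the scores, and few latent dimensions, suffice.

**Corollary 2.** *Let $X$ be Gaussian with unit variances, and let $0<\varepsilon<1$. Let $Y$ be Gaussian with the same marginals and with the sample correlation matrix of $d=\lceil C\varepsilon^{-4}\log^5m\rceil$ draws of $X$. Then $\operatorname{Cov}Y$ has rank at most $d$, and with probability at least $1-1/m$, (1) holds for all $\mathcal S$ and $u$.*

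We turn to the choice of seeds. Fix nominal Gaussian scores $Y$. Let $\mathcal X_\eta$ consist of all Gaussian scores with the same marginals and with covariances within $\eta$ of those of $Y$. The function $f^Y_u$ is an average of coverage functions. Greedy selection with sampling therefore maximizes it within a factor arbitrarily close to $1-1/e$ (Kempe et al., 2003).

**Theorem 4.** *Take $\varepsilon$ as in Corollary 1. Let $\hat{\mathcal S}_u$ maximize $f^Y_{u-\varepsilon}$ over $|\mathcal S|\le k$ within a factor $c$, and put $c'=c(1+1/m)^{-2}$. For every $u$ and every $X\in\mathcal X_\eta$,*
$$f^X_u(\hat{\mathcal S}_u)\ge c'\max_{|\mathcal S|\le k}f^X_{u-2\varepsilon}(\mathcal S).$$
*Moreover, for any $\zeta>0$ and all $u$ outside a set of Lebesgue measure at most $2\varepsilon\log n/\zeta$,*
$$f^X_u(\hat{\mathcal S}_u)\ge c'e^{-\zeta}\max_{|\mathcal S|\le k}f^X_u(\mathcal S)\qquad\text{for all }X\in\mathcal X_\eta .$$

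The benchmark here knows the true correlations, so it is at least as large as the robust optimum.

### 4.2 Price of Correlations and Sharpness

Let $Y$ be the IC model. The price of correlations (POC) of a seed set is its worst influence over $\mathcal X_\eta$, divided by the largest worst influence of any seed set. If $\eta=o(1/\log^4n)$, Theorem 4 shows that the IC optimum at level $u-\varepsilon$ has POC $1-o(1)$, outside a set of levels of vanishing measure. Three examples show the limits of our results.

**Example 1:** Let $G_0$ be one edge. Let $G_{h+1}$ consist of 50 parallel *chains*, each made of 50 *blocks* in series, where each block is a copy of $G_h$. Give all chains and blocks in $G_h$, at every depth, independent $N(0,\eta)$ labels. Let $X_e$ be the sum of the labels of the blocks containing $e$, and let $Y_e$ be the corresponding sum over chains. The marginals agree. Chains and blocks alternate in the nesting, so the covariances differ by at most $\eta$.

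Let $B$ be the least level at which the source reaches the sink. We claim that
$$\mathbb P\big(B(X)\ge h\sqrt\eta\big)\ge0.9,\qquad\mathbb P\big(B(Y)\le-h\sqrt\eta\big)\ge0.998 .$$
This is clear for $h=0$. For the induction, note that $0.9\,\Phi(-1)>0.14$ and $0.86^{50}<0.001$.

- Under $X$, each top block of $G_{h+1}$ independently needs level at least $(h+1)\sqrt\eta$ with probability at least $0.14$. So every top chain contains such a block with probability at least $0.95$.
- Under $Y$, each top chain is independently crossed at level $-(h+1)\sqrt\eta$ with probability at least $(1-50\cdot0.002)\Phi(-1)>0.14$. So some chain is crossed with probability at least $0.999$.

Attach to the sink, by sure edges, as many leaves as $G_h$ has nodes. The cascade size then reveals whether the sink was reached. Theorem 3 therefore needs $\varepsilon\ge2h\sqrt\eta$, where $h=\Theta(\log m)$.

**Example 2:** Fix an integer $A\ge2$ and let $T$ be large. A *gate* consists of $\lceil20\log T\rceil$ parallel two-edge paths. The first edge of each path has a standard normal score, and the second is sure. A root starts four separate series of $T$ gates, each ending in a hub with $T^A$ sure leaves. A separate star has $2T^A$ sure leaves. Let $k=1$.

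Under IC at any level in $[-1,1]$, a gate is blocked with probability at most $\Phi(1)^{20\log T}\le T^{-3}$. The root is therefore the best seed.

Now give the random edges of gate $g$ the scores $\sqrt\eta\,Z_g+\sqrt{1-\eta}\,Z_e$. Here the $Z$'s are independent standard normals and $\eta=16/\log T$. With probability at least $T^{-0.6}$ we have $Z_g\ge\sqrt{\log T}$. Each random edge of the gate is then live with probability at most $\Phi(-3)<0.002$, at every level in $[-1,1]$. So the gates are independently blocked with probability at least $T^{-0.7}$, and a hub is reached with probability at most $\exp(-T^{0.3})$. The root has influence $O(T\log T)$, while the star still gives $2T^A+1$. Thus POC $=O(n^{-1+1/A}\log n)$.

**Example 3:** Let $O$ be a $d\times d$ orthogonal matrix with entries $\pm d^{-1/2}$, and let $m=2d$. Let $W$ be spanned by the vectors $(z,Oz)$ and by $\mathbf 1$. Set
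$$K=\{\mathbf1+v:\ v\perp W,\ \|v\|_\infty\le1\}.$$
Take $X=\sigma(Z,OZ)$ and $Y=\sigma Z'$, for standard Gaussian vectors $Z,Z'$. Their covariances differ by $\sigma^2d^{-1/2}$. With probability tending to one, every $y\in K$ satisfies $\sum e^{X_e}y_e\ge m+\sum X_e=m-o(m)$.

By duality, $\max_v\langle-Z',v\rangle$ is the $\ell_1$ distance from $Z'$ to $W$. Some nearest point agrees with $Z'$ on $r=\dim W$ coordinates that determine it. Fix such a set of coordinates and condition on their values. The other $m-r\ge m/3$ coordinates fall in a given $\ell_1$ ball of radius $cm$ with probability at most $(2cm)^{m-r}/(m-r)!$. For a small constant $c$, a union bound over at most $2^m$ sets shows that the distance exceeds $cm$ with probability tending to one. Since $0\le y_e\le2$, it follows that, in probability,
$$\min_{y\in K}\sum_e e^{Y_e}y_e\le m+\sum_eY_e-c\sigma m+2\sum_e\big(e^{Y_e}-1-Y_e\big)=m\big(1-c\sigma+O(\sigma^2)+o(1)\big).$$
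For small fixed $\sigma$, the two optimal values differ by a constant factor.

Together, the examples prove the following.

**Theorem 5.** *(i) The order $\sqrt\eta\log m$ in Theorem 3 is optimal, even for equal marginals and $\delta=1/2$.*

*(ii) For every $a>0$, there are graphs on which correlations of size $O_a(1/\log n)$ give the IC optimum a POC of $O(n^{-1+a})$, at all levels in $[-1,1]$.*

*(iii) Theorem 1 fails for some polytopes with $O(m)$ constraints, even when $\eta\le m^{-1/2}$.*

## 5 Conclusions and Extensions

For Gaussian scores and for sums of many small factors, covariances known to precision $o(1/\log^2m)$ determine cascades up to a vanishing change of level. They also determine the values of totally unimodular programs up to a vanishing relative error. For cascades this precision is sharp in general.

When one of the two models is IC, a gap of one logarithm remains: the critical correlation lies between $1/\log^2n$ and $1/\log n$. We have not determined where. It would also be interesting to know whether Theorem 1 holds for perfect matchings in nonbipartite graphs.

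## Broader Impact

These results identify conditions under which forecasts that assume independent transmissions can be trusted. They do not cover rare, large common shocks, for which the worst-case model of Chen et al. (2020) remains appropriate.

# Supplementary Material

## A Proof of Lemma 1

Coordinates with zero weight can be dropped, so we assume that $D$ is positive. Write $H$ for Shannon entropy and $a^2$ for the probability vector $(a_e^2)$.

### A.1 Basic spaces

Call a regular space *basic* if its dimension is at most $5$, or if, up to signs of coordinates, it is the cut space or cycle space of a graph. A basic space stays basic when coordinates are dropped or required to vanish. We show that basic spaces satisfy
$$a^\top|\Pi|a\le2H(a^2)+3.\tag{2}$$

For graphs this is an entropy form of the theorem of Gurel-Gurevich et al. (2026), to whom the heat-kernel approach is due. By continuity, assume $a>0$.

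Let $W$ be the cut space of a graph, which we may take to be connected. Let $b_e$ be the signed incidence vectors, $w_e=D_{ee}^2$ and $\mathcal L=\sum w_eb_eb_e^\top$. Then $\Pi_{ef}=\sqrt{w_ew_f}\,b_e^\top\mathcal L^+b_f$.

Let $\pi$ be the law of a uniformly chosen endpoint of an edge drawn from $a^2$. Thus $H(\pi)\le H(a^2)+\log2$. Put $\mathcal M=\operatorname{diag}(\pi)$ and $h_t=e^{-t\mathcal M^{-1}\mathcal L}\mathcal M^{-1}$. This matrix is symmetric, and $h_{2t}=h_t\mathcal Mh_t$. For $t>0$, its column $h_t^z$ is a positive probability density with respect to $\pi$, and it tends to $1$ as $t\to\infty$. The spectral theorem gives
$$b_e^\top\mathcal L^+b_f=\int_0^\infty b_e^\top h_tb_f\,dt=2\int_0^\infty\sum_z\pi_z\,(b_e^\top h^z_t)(b_f^\top h^z_t)\,dt .$$

For $r,s>0$ we have $(r-s)^2\le\frac{r+s}2(r-s)\log\frac rs$. So for any positive density $h$, Cauchy–Schwarz gives
$$\Big(\sum_ea_e\sqrt{w_e}\,|b_e^\top h|\Big)^2\le\Big(\sum_{e=vv'}a_e^2\,\frac{h(v)+h(v')}2\Big)\,h^\top\mathcal L\log h=h^\top\mathcal L\log h .$$
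For $h=h_t^z$, the right side equals $-\frac d{dt}\sum_v\pi_vh(v)\log h(v)$. Its integral over $t$ is $\log(1/\pi_z)$. Hence $a^\top|\Pi|a\le2H(\pi)\le2H(a^2)+2\log2$.

If $W$ is a cycle space, then $I-\Pi$ projects onto the weighted cut space $D^{-1}W^\perp$. This adds at most $1$ to the bound. If $\dim W\le5$, the Frobenius norm gives $a^\top|\Pi|a\le\sqrt5$. This proves (2).

### A.2 Decomposition

A vector *conforms* to $y$ if each of its nonzero entries has the same strict sign as the corresponding entry of $y$. We use three known facts.

**(a)** A subspace is regular if and only if each of its vectors is a nonnegative combination of conforming $\{0,\pm1\}$-vectors of the subspace (Tutte, 1956).

**(b)** The integer vectors of a regular space reduce modulo $2$ to the cocycle space of a regular matroid. Each cocycle is the support of a $\{0,\pm1\}$-vector of the space. Every regular matroid arises in this way, from a space that is unique up to signs of coordinates (Tutte and Camion; see Oxley, 2011).

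**(c)** Every regular matroid is a binary sum of pieces arranged in a tree. Each piece is graphic, cographic, or obtained from the rank-five matroid $R_{10}$ by deleting elements and adding parallel elements. Nonadjacent pieces are disjoint. Adjacent pieces share at most one element, or a common three-element circuit. The cocycles of the sum are the binary vectors that are cocycles on every piece, restricted to the unshared elements. This is the theorem of Seymour (1980) in the form of Dinitz and Kortsarz (2014); see Fomin et al. (2016, Theorem 2).

We translate (c) into real linear algebra. Represent each piece by a basic space. For a shared set $T$, let $P=\mathbb R^T$ if $|T|\le1$, and let $P=\{t:t_1+t_2+t_3=0\}$ if $|T|=3$. Choose signs so that both spaces sharing $T$ project into $P$. *Gluing* two spaces means taking all vectors whose restrictions lie in both.

Gluing preserves regularity. Indeed, decompose the two restrictions of a glued vector $y$ by (a). The nonzero $\{0,\pm1\}$-vectors of $P$ that conform to $y|_T$ are linearly independent. Each therefore has the same total coefficient on the two sides. Split and pair the terms that have equal nonzero restrictions to $T$, and extend the other terms by zero. This decomposes $y$ as (a) requires.

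Gluing also commutes with reduction modulo $2$. Two cocycles that agree on $T$ lift by (b) to $\{0,\pm1\}$-vectors. These agree on $T$ up to a global sign, so they can be glued.

By the uniqueness in (b), $W$ is therefore, up to signs, obtained by gluing a tree of basic spaces and dropping the shared coordinates.

### A.3 Induction

We prove, by induction on the size of the coordinate set $E$, that
$$a^\top|\Pi|a\le6H(a^2)+16\log_2(2|E|).\tag{3}$$
This implies the lemma, and it is trivial for $|E|=1$.

Choose a central piece of the tree such that each branch at it holds at most half of $E$. Let $E_0$ be the part of $E$ in the central piece, whose space is $W_0$. Branch $i$ holds $E_i\subset E$ and meets the center in $T_i$. Gluing that branch gives a regular space $W_i\subset\mathbb R^{E_i\cup T_i}$.

Let $P_i$ be the projection of $W_i$ to $T_i$, and let $W_i^0=\{y\in\mathbb R^{E_i}:(y,0)\in W_i\}$. Both are regular. By (a), $P_i$ is obtained from $P$ by requiring some coordinates to vanish. We impose the same requirements on $W_0$. This keeps it basic and does not change $W$.

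For $t\in P_i$, let $J_it$ minimize $\|Dy\|_2$ subject to $(y,t)\in W_i$. The map $J_i$ is linear, and $DJ_it\perp DW_i^0$. We claim that
$$\mathcal E(t):=\|DJ_it\|_2^2=\sum_{j\in T_i}\omega_jt_j^2\quad\text{for some }\omega_j\ge0.\tag{4}$$
This is clear if $\dim P_i\le1$. Otherwise $t_1^2,t_2^2,t_3^2$ form a basis of the quadratic forms on $P_i$, and only the signs of the $\omega_j$ are in question.

Apply (a) to the optimal extension of $(1,-2,1)$. Grouping the terms writes it as a sum of two conforming vectors, which extend $(1,-1,0)$ and $(0,-1,1)$. Their weighted inner product is nonnegative. Thus $\mathcal E(1,-2,1)\ge\mathcal E(1,-1,0)+\mathcal E(0,-1,1)$, which says that $\omega_2\ge0$. Symmetry proves (4).

Let $D'$ equal $D$ on $E_0$ and have entries $\sqrt{\omega_j}$ on the sets $T_i$. Define $U_i(D't)=DJ_it$ for $t\in P_i$, and let $U_i$ vanish on $(D'P_i)^\perp$. By (4), $U_i$ is a well-defined partial isometry. Put $U=I_{E_0}\oplus\bigoplus_iU_i$, which is isometric on $D'W_0$.

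The space $DW$ is the orthogonal sum of $UD'W_0$ and the spaces $DW_i^0$. If $\Pi_0$ and $\Pi_i$ project onto $D'W_0$ and $DW_i^0$, then
$$\Pi=U\Pi_0U^\top+\sum_{i\ge1}\Pi_i .$$

Define $\bar a_e=a_e$ on $E_0$, and $\bar a_j=\|a|_{E_i}\|_2$ for $j\in T_i$. The columns of $U_i$ have norm at most one, so $|U|^\top a\le\bar a$. Also $\|\bar a\|_2^2\le3$.

Let $H_0$ be the entropy, under $a^2$, of the partition into the sets $E_i$, $i\ge1$, and the singletons of $E_0$. Each part contributes at most three coordinates to $\bar a$. Rescaling (2) gives
$$a^\top|U\Pi_0U^\top|a\le\bar a^\top|\Pi_0|\bar a\le2\sum_j\bar a_j^2\log\frac3{\bar a_j^2}+9\le6H_0+16 .$$

Since $|E_i|\le|E|/2$, induction bounds $a^\top|\Pi_i|a$ by $\|a|_{E_i}\|_2^2\,(6H_i+16\log_2|E|)$. Here $H_i$ is the entropy of $a^2$ conditioned on $E_i$. Adding these bounds and using the chain rule for entropy gives (3). ∎

## B Proof of Lemma 2

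Take $\beta=1+\alpha$ for minimization and $\beta=1-\alpha$ for maximization. Define
$$\tilde F(x)=\frac1\beta\log\ \operatorname*{opt}_{y\in K}\sum_e(e^{x_e}y_e)^\beta .$$
Comparing $\ell_1$ with $\ell_\beta$ gives $|\tilde F-F|\le|1-1/\beta|\log m\le2\alpha\log m$.

By strict convexity or concavity, the optimizer $y(x)$ is unique, and hence continuous. Put $t_e=(e^{x_e}y_e(x))^\beta$. By Danskin's theorem, $\nabla\tilde F$ is the probability vector $q=t/\sum_et_e$.

*The Hessian on one face.* Suppose $y(x)$ lies in the relative interior of a face with direction space $W$. Discard the coordinates that vanish on this face; the others are positive at $y(x)$. With coordinatewise operations, the first-order condition is $t/y\perp W$. The objective has a definite Hessian in $y$. So the implicit function theorem gives a smooth local solution of this condition in the affine hull of the face. It coincides with $y(x')$ at all nearby $x'$ whose optimizer lies in the same relative interior.

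Differentiating this solution gives $dy\in W$ and
$$\frac ty\Big(\beta\,dx+(\beta-1)\frac{dy}y\Big)\perp W .$$
Let $D=\operatorname{diag}(\sqrt t/y)$, and let $\Pi$ project onto $DW$. The two conditions say that $D\,dy\in DW$ and $\beta\sqrt t\,dx+(\beta-1)D\,dy\perp DW$. Therefore
$$D\,dy=-\frac\beta{\beta-1}\Pi(\sqrt t\,dx).$$
Since $dt=\beta t\,dx+\beta\sqrt t\,D\,dy$, the Jacobian of $q$ along this solution is
$$\beta\Big(Q-qq^\top-\frac\beta{\beta-1}Q^{1/2}\Pi Q^{1/2}\Big),\qquad Q=\operatorname{diag}(q).$$
By Lemma 1 with $a=\sqrt q$, its entrywise $\ell_1$ norm is at most $\Lambda=C\alpha^{-1}\log m$.

*Passing between faces.* We can now partition $\mathbb R^m$ into countably many Borel sets, on each of which $q$ agrees with a smooth map whose Jacobian there has norm at most $\Lambda$. On any segment, a coordinate of $q$ therefore has an image of measure at most $\Lambda$ times the length of the segment. That image is an interval, because $q$ is continuous. Thus $q$ is Lipschitz.

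Almost every point is both a point of differentiability of $q$ and a density point of its own set. At such a point the two Jacobians agree. Hence $\|\nabla^2\tilde F\|_1\le\Lambda$ almost everywhere.

Finally, obtain $F_\alpha$ by convolving $\tilde F$ with a smooth probability density supported in $[-\alpha\log m,\alpha\log m]^m$. ∎

## C Proof of Theorem 1

Put $\alpha=\sqrt\eta/2$, $\ell=\log(4/\delta)$ and $\lambda=\sqrt{\ell/\eta}$. Let $\psi(z)=1/(1+e^{-\lambda(z-z_0)})$, where $z_0$ is arbitrary. Then $0<\psi'\le\lambda/4$ and $|\psi''|\le\lambda\psi'$. For $\Psi_s(x)=\psi(F_\alpha(x)-s)$, Lemma 2 gives
$$\|\nabla^2\Psi_s(x)\|_1\le\Gamma\,\psi'(F_\alpha(x)-s),\qquad\Gamma=\frac{\sqrt\ell+C\log m}{\sqrt\eta}.\tag{5}$$

When $z_0=t+\ell/\lambda$, we have $\mathbf 1\{z>t+2\ell/\lambda\}-\delta/4\le\psi(z)\le\mathbf 1\{z>t\}+\delta/4$. Consequently, if $\mathbb E\psi(U-s)\le\mathbb E\psi(U')+\delta/2$ for every $z_0$, then
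$$\mathbb P\big(U>t+s+2\sqrt{\eta\ell}\big)\le\mathbb P(U'>t)+\delta\quad\text{for every }t.\tag{6}$$

Take $X,Y$ independent, with mean $\mu$. Put $X_\theta=\mu+\sqrt\theta(X-\mu)+\sqrt{1-\theta}(Y-\mu)$ and $s=\eta\Gamma/2$. Gaussian integration by parts and (5) give
$$\frac d{d\theta}\mathbb E\Psi_{s\theta}(X_\theta)=\mathbb E\Big[\tfrac12\big\langle\operatorname{Cov}X-\operatorname{Cov}Y,\nabla^2\Psi_{s\theta}(X_\theta)\big\rangle-s\,\psi'(F_\alpha(X_\theta)-s\theta)\Big]\le0 .$$
Apply (6) to $F_\alpha(X)$ and $F_\alpha(Y)$. Replacing $F_\alpha$ by $F$ adds $6\alpha\log m$ to the shift. Exchanging $X$ and $Y$ gives the other inequality.

For the second assertion, mollify each $g_e$ with uniform error at most $\sqrt\eta$. Composition with $g$ multiplies each off-diagonal second derivative by $g_e'g_f'\in[-1,1]$. The diagonal derivatives have coefficient zero because the variances agree. The same computation therefore applies. ∎

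## D Proof of Theorem 2

We keep the notation of Section C. The bounds on $F_\alpha$ are invariant under translation, so assume $\mu=0$. Let $\Sigma=\operatorname{Cov}X$. We reveal the factors in very small steps, so that no quantitative bound on third derivatives is needed.

*Revealing the factors.* Fix a large integer $M$. Put $\gamma=1-1/M$ and $J=\lceil M\log(N/L)\rceil$, so that $\gamma^J\le L/N$. Independently for each $i$, let $\nu_{i,0}$ be the law of $\xi_i$, and let $\nu_{i,j+1}$ be the empirical measure of $M$ independent draws from $\nu_{i,j}$. Let $z_{i,j}$ and $A_{i,j}$ be the mean and covariance of $\nu_{i,j}$. Then $\mathbb E\nu_{i,j}=\nu_{i,0}$ and $\mathbb EA_{i,j}=\gamma^jA_{i,0}$. Set
$$Z_j=N^{-1/2}\sum_iz_{i,j},\qquad A_j=N^{-1}\sum_iA_{i,j}.$$
Given the past, $Z_{j+1}-Z_j$ has mean zero, covariance $A_j/M$ and third absolute moment $O(M^{-3/2})$. In this section, the constants in $O(\cdot)$ may depend on everything except $M$, $j$ and $z_0$.

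Each entry of $A_{i,j}$ is at most $b^2$ in absolute value. Its second moment is at most $b^4\gamma^j$, because $A_{ef}^2\le b^2A_{ee}$ for any of these covariance matrices. Fix a large absolute constant $C_1$. Bernstein's inequality gives, for each $j$ and with probability at least $1-2m^2e^{-C_1L}$,
$$\|A_j-\gamma^j\Sigma\|_{\max}\le\eta_j:=Cb^2\big(\sqrt{\gamma^jL/N}+L/N\big).\tag{7}$$
Since $\sum_j\gamma^{j/2}\le2M$ and $J/M\le1+\log(N/L)$, we have $\sum_{j<J}\eta_j/M\le C\eta$.

*Interpolation.* Let $s_0=0$ and $s_{j+1}=s_j+\Gamma\eta_j/(2M)$. Then $s_J\le C\sqrt\eta L$. With $Y$ independent of the process, define
$$v_j=\mathbb E\Psi_{s_j}(Z_j+\gamma^{j/2}Y).$$
In law, $\gamma^{j/2}Y$ is $\gamma^{(j+1)/2}Y$ plus an independent centered Gaussian with covariance $\gamma^j\Sigma/M$. Taylor expansion around $V_j=Z_j+\gamma^{(j+1)/2}Y$ gives
$$v_{j+1}-v_j=\frac1{2M}\mathbb E\Big[\big\langle A_j-\gamma^j\Sigma,\nabla^2\Psi_{s_j}(V_j)\big\rangle-\Gamma\eta_j\,\psi'(F_\alpha(V_j)-s_j)\Big]+O(M^{-3/2}).$$

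By (5), the bracket is nonpositive when (7) holds. It is always at most $b^2\Gamma\lambda\le CL^2\sqrt N$. Summing over $j$,
$$v_J-v_0\le C(1+\log N)L^2\sqrt N\,m^2e^{-C_1L}+O(M^{-1/2})\le\delta/2$$
for large $C_1$ and $M$. Replacing each $s_j$ by $-s_j$ gives $v_J-v_0\ge-\delta/2$ in the same way. Since $Z_0=0$, (6) yields
$$F_\alpha(Z_J+\gamma^{J/2}Y)\approx_{C\sqrt\eta L,\ \delta}F_\alpha(Y).$$

*The unrevealed part.* Draw $\xi_i'$ from $\nu_{i,J}$, independently given these measures. Then $X'=N^{-1/2}\sum\xi_i'$ has the law of $X$. The vectors $\xi_i'-z_{i,J}$ are independent and centered. Their coordinates are bounded by $2b$ and have variance at most $b^2L/N$. Bernstein's inequality and the Gaussian tail bound give, with probability at least $1-\delta$,
$$\|X'-Z_J\|_\infty+\|\gamma^{J/2}Y\|_\infty\le CbL/\sqrt N\le C\sqrt\eta L .$$

The function $F_\alpha$ is $1$-Lipschitz in the maximum norm, and $|F_\alpha-F|\le C\sqrt\eta L$. Hence $F(X)\approx_{C\sqrt\eta L,\,2\delta}F(Y)$. Running the estimates with $\delta/2$ in place of $\delta$, and the same $L$, changes only the constants. Finally, $\sqrt\eta L=b(L^5/N)^{1/4}$. ∎

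## E Proofs of Theorems 3 and 4

*Theorem 3.* We may assume that $r=|\mathcal S|+j$ for an integer $1\le j\le m$. We use the flow description of a cascade from Chen et al. (2020, Lemma 1). Contract $\mathcal S$ to a source, give each edge capacity $m$, and join every other node to a new sink by an arc of capacity one.

Let $K$ be the projection to $\mathbb R^E$ of the flows of value $j$. If $K$ is empty, all the probabilities vanish. Otherwise $K$ is TU-faced, has integer vertices, and does not contain $0$.

We have $R_u(x,\mathcal S)\ge r$ exactly when some vertex of $K$ is supported on live edges. Equivalently, $B(x)\le u$, where
$$B(x)=\min_{y\text{ a vertex of }K}\ \max_{e:\,y_e>0}x_e .$$
The nonzero entries of a vertex lie in $[1,m]$. So the minimization version of $F$ satisfies
$$B(x)\le\sqrt\eta\,F(x/\sqrt\eta)\le B(x)+2\sqrt\eta\log m .$$
The vectors $X/\sqrt\eta$ and $Y/\sqrt\eta$ satisfy the hypotheses of Theorem 1 or Theorem 2 with $\eta=1$. After enlarging $C$, we get $B(X)\approx_{\varepsilon,\delta}B(Y)$, which is the claim. ∎

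*Theorem 4.* Let $\mathrm{OPT}(u)=\max_{|\mathcal S|\le k}f_u^Y(\mathcal S)$. By (1), for every $X\in\mathcal X_\eta$ and every level $v$,
$$f_u^X(\hat{\mathcal S}_u)\ge\frac{c\,\mathrm{OPT}(u-\varepsilon)}{1+1/m},\qquad\max_{|\mathcal S|\le k}f^X_v(\mathcal S)\le(1+1/m)\,\mathrm{OPT}(v+\varepsilon).$$
Taking $v=u-2\varepsilon$ proves the first assertion.

The function $\mathrm{OPT}$ is nondecreasing, with values in $[1,n]$. Therefore
$$\int_{\mathbb R}\log\frac{\mathrm{OPT}(u+\varepsilon)}{\mathrm{OPT}(u-\varepsilon)}\,du\le2\varepsilon\log n .$$
The integrand exceeds $\zeta$ on a set of measure at most $2\varepsilon\log n/\zeta$, and this set does not depend on $X$. Outside it, taking $v=u$ proves the second assertion. ∎
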